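\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Macroscopic Responses Separate Delayed Mean-Field Interactions from the Unknown Dynamics of Noisy Saturating Units}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask whether the interactions in a large population can be separated from the dynamics of its units when neither is known and only one macroscopic signal is recorded. We work in the mean-field limit. We assume that the units have bounded outputs and white noise in their input channels, that the recorded units receive the stimulus and the interactions through the same channels, and that the interactions have a positive delay. We prove that the responses to weak stimuli then determine how the population would respond with its interactions clamped, whether or not it is synchronized. In a stationary state with one input channel per population, they also determine the feedback received by a responsive recorded population and, if every population can be stimulated, all links upstream of the recording. No finite order of response suffices for the general result. For generic stationary Markov units with finitely many states, at least three, and rates affine in the input, the second order does suffice and gives the coupling kernel explicitly, with or without delay.
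\end{abstract}

\maketitle

Collective activity in neural tissue, cell cultures, and chemical reactors has two sources: the dynamics of each unit and the interactions among the units \cite{winfree,kuramoto}. The direct way to separate them is to cut the interactions, for instance by blocking synapses, and to measure again. This alters the system and is often impossible. One would like to obtain the same information from the intact system, using weak stimuli and an aggregate signal such as an electroencephalogram.

Most reconstruction methods use time series of individual units \cite{kralemann,stankovski,timme}. Yamaguchi and Terada showed that macroscopic responses can replace them for phase oscillators in the nonsynchronized state \cite{yt}, and the response theory has since been developed for noisy oscillators \cite{sarkar}. Two limitations remain. The first is that the form of the units must be known. The linear response fixes only one combination of the coupling and the susceptibility of the uncoupled units, and Ref.~\cite{yt} splits it by identities special to phase oscillators. Already for Stuart--Landau oscillators, the method of Ref.~\cite{choi} needs an additional recording of a single unit. The second is that the mean fields carrying the interaction must be observed. Uniqueness theorems in systems theory also rely on a known structure: a single memoryless nonlinearity \cite{boyd}, a given activation function \cite{albertini,fefferman}, or a known graph with directly measured nodes \cite{hgb,vizuete}.

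Here we remove both limitations for delayed interactions. The units may have any dimension, heterogeneity, and internal delays, the coupling may be strong, and the mean fields may be hidden. In place of a model we use noise and saturation. Together they restrict the growth of the population response when the input is continued to complex values, and we show that every delayed mean-field loop that affects the signal violates this restriction. The idea descends from P\'olya's theorem on compositions of entire functions \cite{polya}, and complex continuation was used to identify neural networks in Ref.~\cite{fefferman}. P\'olya's theorem concerns one variable, whereas a large displacement of a time-dependent input can lie in directions that the units barely feel. Our main step is a rigidity lemma in function space that excludes this possibility.

We describe a unit by
\begin{equation}
dX=b\,dt+\Sigma\,[\,dW+c\,v(t)\,dt\,],
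\label{eq:unit}
\end{equation}
where $W$ is its own Brownian motion and $v(t)\in\R^m$ is the field in the $m$ input channels. The unit emits a signal $a_t$. The unknown quantities $b$, $\Sigma$, $c$, and $a$ may depend on time, on the past of the unit, and on random parameters. We assume that \eqref{eq:unit} is well posed in law and that
\begin{equation}
\norm{c}\le 1/\sigma,\qquad |a_t|\le a_{\max}
\label{eq:bounds}
\end{equation}
for some unknown positive constants. The first bound says that noise is present wherever the input acts. The second is saturation.

As in Ref.~\cite{yt}, we take the limit of infinitely many units as the model, so that population averages are expectations. Every trial starts from the same macroscopic state. We measure fields and signals from their unstimulated time courses, which need not be stationary or stable, and we absorb the unstimulated field into $b$. The signal of a population is then $A_t(v)=\E_v[a_t]-\E_0[a_t]$. Under a stimulus $u$ starting at $t=0$, the field and the recording $y$ obey
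\begin{equation}
v=u+G(v),\qquad y(t)=F_t(v).
\label{eq:loop}
\end{equation}
Here $F$ is one population signal or a linear combination of several. The feedback is
\begin{equation}
G(v)(t)=\int_{[\tau,t]}K(ds)\,A_{t-s}(v),
\label{eq:feedback}
\end{equation}
where $A$ collects finitely many signals, observed or not, $K$ is a matrix of locally finite signed measures, and $\tau>0$. We write $v=S(u)$ for the solution. The data are the values of $Y=F\circ S$. The map $F$ is what one would measure if the interactions were clamped at their unstimulated time course.

Our proofs use only a few properties of $F$ and $G$. Let $H=L^2([0,T];\R^m)$ and $H_\C=H+iH$. We call a map on $H_\C$ \emph{regular} if it is holomorphic, real on $H$, and bounded on each tube $\norm{\im v}\le r$. A regular scalar function $f$ is \emph{tame} if
\begin{equation}
\log|f(v)|\le C\,(1+\norm{\im v}^2)
\label{eq:tame}
\end{equation}
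for some $C$. A regular $G:H_\C\to H_\C$ is tame if $\langle\ell,G\rangle$ is tame for every $\ell\in H$. It has \emph{delay} $\tau$ if, for all $t\ge0$, $G(v)$ on $[0,t+\tau]$ depends only on $v$ on $[0,t]$.

A \emph{system} is a pair $(F,G)$ in which each $F_t$ is tame and $G$ is regular, has a positive delay, and satisfies $G(0)=0$. Equations \eqref{eq:unit}--\eqref{eq:feedback} give a system with tame $G$. We may also add populations that are neither stimulated nor recorded, coupled as in \eqref{eq:feedback}. Eliminating their fields leaves a system, although $G$ may no longer be tame (Appendix~\ref{app:pop}).

For a function $f$, or a family of functions, let $\cN(f)$ be the closed subspace of directions that it ignores:
\[
e\in\cN(f)\iff f(v+\lambda e)=f(v)\ \ (v\in H,\ \lambda\in\R).
\]
Fix any $\epsilon>0$, and call a stimulus \emph{weak} if it is smooth and $\sup|u|<\epsilon$.

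\medskip
{\bf Theorem-1.} \emph{Let two systems $(F,G)$ and $(\wt F,\wt G)$, possibly with different positive delays, have the same response to every weak stimulus.}

\emph{(a) Then $F=\wt F$, and $S(u)-\wt S(u)\in\cN(F)$ for every $u\in H$.}

\emph{(b) If $G$ and $\wt G$ are tame, then}
\begin{equation}
F=\wt F,\qquad G(v)-\wt G(v)\in\cN(Y)\quad(v\in H).
\label{eq:equiv}
\end{equation}
\emph{Conversely, any two systems satisfying \eqref{eq:equiv} have the same response. The statements remain true if $F$ and $Y$ are restricted to any set of recording times.}
\medskip

The intact system thus determines the outcome of the clamping experiment. It also determines the recurrent input, apart from components that the recorded signal ignores. Part (b) describes the remaining ambiguity completely, and the space $\cN(Y)$ is fixed by the data. Taking $\wt G=0$ shows that no uncoupled population satisfying \eqref{eq:bounds} can imitate delayed interactions that have any effect on the recording. This holds even if each unit has a delayed self-feedback, so that its behavior before time $\tau$ says nothing about its later behavior.

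Stationarity removes the ignored directions. We call a system on $[0,\infty)$ \emph{stationary} if $F$ and $G$ are causal, vanish at $v=0$, and commute with time shifts. We call it a \emph{network} if population $j$ receives the scalar field $v_j$ and
\[
F(v)=\sum_j F^j(v_j),\qquad G_i(v)=\sum_jG_{ij}(v_j),
\]
with every term vanishing at zero. There is a link $j\to i$ if $G_{ij}\not\equiv0$. A population is \emph{upstream} if a chain of links, possibly empty, leads from it to some $j$ with $F^j\not\equiv0$.

\medskip
{\bf Corollary-1.} \emph{Let two stationary systems have the same response to weak stimuli at all times.}

\emph{(a) If $m=1$ and $F(v)$ is a nonzero signal for some $v$, then $G=\wt G$. If moreover $G=K*F$ and $\wt G=\wt K*\wt F$, then $K=\wt K$.}

\emph{(b) If both are networks with tame feedback, then they have the same upstream populations, and $G_{ij}=\wt G_{ij}$ for every upstream $i$ and every $j$.}
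\medskip

Part (a) concerns one accessible population embedded in an unknown delayed network. Part (b) recovers the upstream graph from one recording when all populations can be stimulated. Its proof proceeds from the recording toward the sources, as in Ref.~\cite{vizuete}, but neither the graph nor the measurement map is known.

Exact data are not needed if bounds on the noise, the outputs, and the coupling are available.

\medskip
{\bf Corollary-2.} \emph{Fix $B,\tau>0$. Consider the systems with delay $\tau$ for which $|F_T(v)|$ and $\norm{G(v)}$ are at most $B\exp(B\norm{\im v}^2)$, and $G(v)$ is $B$-Lipschitz in time for real $v$. For every $v_*\in H$ and $\delta>0$ there are finitely many weak stimuli and a $\delta'>0$ with the following property. If two such systems give values of $y(T)$ within $\delta'$ for these stimuli, then $|F_T(v_*)-\wt F_T(v_*)|<\delta$.}
\medskip

The stimuli and the tolerance do not depend on the dimension or the equations of the units. The proof uses compactness and gives no rate.

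Neither noise nor saturation can be dropped from {\bf Theorem-1}. Without noise, an uncoupled unit with $dX=v\,dt$ and output $Y_t(\dot X)$ reproduces any response. Without saturation, consider linear units $dX=(-X+v)dt+\sigma dW$ with $a=X$ and $v=u+Ky(t-\tau)$. They respond exactly like uncoupled units with the additional drift $KX(t-\tau)$. Responses of arbitrarily high order are also necessary.

\medskip
{\bf Theorem-2.} \emph{For every system given by \eqref{eq:unit}--\eqref{eq:feedback}, every $T$, and every $n$, there is an uncoupled population satisfying \eqref{eq:bounds}, not necessarily stationary, whose response on $[0,T]$ agrees with $Y$ through order $n$ in $u$.}
\medskip

A method of finite order must therefore restrict the units. We give one for finite-state units, which also covers instantaneous coupling. Let a unit be a Markov chain with $n+1\ge3$ states whose rates are affine in a scalar field $v$. The deviation $x\in\R^n$ from its stationary distribution obeys
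\begin{equation}
\dot x=Lx+v(\beta+Qx),\quad y=\alpha x,\quad v=u+K*y.
\label{eq:markov}
\end{equation}
The slopes of the rates correspond bijectively to $(\beta,Q)$. The kernel $K$ is any finite signed measure on $[0,\infty)$, and $\wh K$ is its Laplace transform. All of $n,L,\alpha,\beta,Q$, and $K$ are unknown.

For $u=\epsilon_1e^{s_1t}+\epsilon_2e^{s_2t}$ with large $\re s_j$, let $\chi_1(s_1)$ and $\chi_2(s_1,s_2)$ be the coefficients of $\epsilon_1e^{s_1t}$ and $\epsilon_1\epsilon_2e^{(s_1+s_2)t}$ in $y$. In a stable state they extend to the usual susceptibilities on the imaginary axis.

{\bf Procedure.} First form the ratio
\begin{equation}
R(s_1,s_2)=\frac{\chi_2(s_1,s_2)}{\chi_1(s_1)\chi_1(s_2)\chi_1(s_1+s_2)},
\label{eq:miller}
\end{equation}
known in nonlinear optics as Miller's coefficient \cite{miller}. It is rational. Write it in lowest terms with numerator $P$. Let $\nu(s_1)$ be the product of the factors of the denominator that depend on $s_1$ alone, scaled to have leading coefficient $\lim_{s\to+\infty}s\chi_1(s)$. Next solve
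\begin{equation}
P(s,s)=P(s,s')=P(s',s')=0,\qquad s\ne s',
\label{eq:triple}
\end{equation}
and let $\Delta$ be the monic polynomial with a simple root at each $s$ that occurs. Finally set
\begin{equation}
\wh K(s)=\frac{\Delta(s)}{\nu(s)}-\frac1{\chi_1(s)}.
\label{eq:K}
\end{equation}

\medskip
{\bf Theorem-3.} \emph{In \eqref{eq:markov}, let $n\ge2$ and $\alpha\beta\neq0$, and let $L$ have $n$ distinct eigenvalues, all of them poles of $\alpha(s-L)^{-1}\beta$. For every $Q$ outside a proper algebraic set, and for every $K$, the {\bf Procedure} returns the characteristic polynomial of $L$ and the true $\wh K$.}
\medskip

Formula \eqref{eq:K} plays the role of the second-order formula of Ref.~\cite{yt}, without a phase description. We illustrate the results with two models.

{\bf Model-1} consists of noisy phase oscillators,
\[
d\theta=[\omega+Z(\theta)v]\,dt+\sqrt{2D}\,dW,\qquad D>0,
\]
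which emit a waveform $a(\theta)$ and are coupled through its mean by a delayed kernel $K$. The frequency $\omega$ and the uniformly bounded smooth functions $Z$ and $a$ may vary among the units with any unknown joint law. Here $c=Z/\sqrt{2D}$. {\bf Theorem-1} applies in synchronized and nonsynchronized states alike. In a stationary state with nonzero response, {\bf Corollary-1} gives $K$ without any phase being extracted. The same conclusions hold for Hodgkin--Huxley neurons with current noise and delayed synaptic currents, with the synaptic gating variable as $a$.

{\bf Model-2} is a three-state oscillator $1\to2\to3\to1$ with rates $1+v$, $1$, and $1$. We record the occupation of state 2. With $\Delta_0(s)=s^2+3s+3$, one finds for every $K$ that
\[
R=-9\,\frac{(s_1+2)\Delta_0(s_2)+(s_2+2)\Delta_0(s_1)}{(s_1+1)(s_2+1)}
\]
and $s\chi_1(s)\to1/3$. The zeros of $P(s,s)$ are $-2$ and the two roots of $\Delta_0$. The middle equation in \eqref{eq:triple} rejects $-2$. The {\bf Procedure} thus gives $\wh K=3\Delta_0(s)/(s+1)-1/\chi_1(s)$, which is the true kernel.

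In summary, noise and saturation are enough to separate delayed mean-field interactions from unknown unit dynamics, provided that the stimulus reaches the channels through which the recorded units interact. The general result is a uniqueness theorem and needs all orders of response, while generic finite-state units admit an explicit second-order reconstruction. We have not proved {\bf Theorem-1} for zero delay. That case and an effective error bound in {\bf Corollary-2} remain open.

\appendix
\begin{widetext}

\section{Response of noisy populations}
\label{app:pop}

Inner products are extended bilinearly to $H_\C$, and $\partial_e$ denotes the derivative in the direction $e$. A locally bounded map on $H_\C$ that is weakly holomorphic on complex lines is holomorphic \cite{mujica}. A holomorphic map that vanishes on $H$ vanishes identically, as one sees on the lines $v_1+\lambda v_2$ with $v_1,v_2\in H$. We refer to this fact as continuation.

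\subsection{Complex fields}

By Girsanov's theorem \cite{karatzas}, $\E_v[a_t]=\E_0[a_t\,\cE(v)]$, where
\begin{equation}
\cE(v)=\exp\left[\int_0^T cv\cdot dW-\frac12\int_0^T cv\cdot cv\,dt\right].
\end{equation}
For real $v$ the expectation of $\cE(v)$ is $1$, because $c$ is bounded. For complex $v$,
\[
|\cE(v)|=\cE(\re v)\exp\left[\frac12\int_0^T|c\im v|^2dt\right].
\]
It follows that
\begin{equation}
\E_0|\cE(v)|\le e^{\norm{\im v}^2/2\sigma^2},\qquad \E_0|\cE(v)|^2\le e^{\norm{v}^2/\sigma^2}.
\end{equation}
The second bound gives continuity of $A_t$, and the theorems of Fubini and Morera then give holomorphy on lines. The first bound shows that $A_t$ is tame, uniformly in $t$. By the martingale property, $A_t(v)$ depends only on $v$ on $[0,t]$. Hence \eqref{eq:feedback} is tame and has delay $\tau$.

\subsection{Closing the loop}

Let $\Pi_t$ be multiplication by the indicator of $[0,t]$. Let $\cD_\tau$ be the set of maps ${\rm id}+g$ such that $g$ is regular, has delay $\tau$, and satisfies $g(0)=0$. These maps are causal and send tubes into tubes, so $\cD_\tau$ is closed under composition.

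For $u\in H_\C$, define
\begin{equation}
v^0=u,\qquad v^{k+1}=u+G(v^k).
\label{eq:picard}
\end{equation}
The delay gives $\Pi_{k\tau}v^{k+1}=\Pi_{k\tau}v^k$ by induction. Thus $v^k$ solves \eqref{eq:loop} once $k\tau\ge T$, and the same induction shows that the solution is unique. Each map $u\mapsto v^k$ belongs to $\cD_\tau$. Therefore $S=({\rm id}-G)^{-1}\in\cD_\tau$, and $\cD_\tau$ is a group.

Suppose that further populations, neither stimulated nor recorded, receive a field $v'=G'(v,v')$. The same finite iteration gives $v'$ as a regular causal function of $v$ that vanishes at zero. The effective feedback $G(v,v'(v))$ is then regular, has delay $\tau$, and vanishes at zero.

\section{Rigidity of tame functions}

We use two classical facts \cite{titchmarsh-book}. By the three-lines theorem, for a bounded holomorphic function on a closed horizontal strip, the logarithm of its supremum on a horizontal line is convex in the height. By the Borel--Carath\'eodory theorem, an entire function whose imaginary part is bounded above by $O(1+|z|^2)$ is a polynomial.

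\subsection{Two blocks of variables}

{\bf Lemma-1.} \emph{Let $E$ be a real Hilbert space and let $d:\C\to E_\C$ be regular. Suppose that $\varphi(z,w)$ and $\psi(z,w)=\varphi(z,w+d(z))$ are both tame on $\C\times E_\C$. Then $d(z_1)-d(z_2)\in\cN(\varphi(x,\cdot))$ for all real $x,z_1,z_2$.}

\emph{Proof.} Let $C$ be a constant in \eqref{eq:tame} for both functions. The difficulty is that $z$ enters both arguments of $\varphi$. We separate its two roles by a reflection and then move the first argument to $x$.

\emph{Step 1.} For $w\in E$ and $\rho>0$, the function
\[
J(z)=\varphi\bigl(z-2i\rho,\;w-d(z)\bigr)
\]
is entire and is bounded on the strip $0\le\im z\le\rho$. On the lower edge its second argument is real, so $\log|J|\le C(1+4\rho^2)$. On the upper edge $z-2i\rho=\bar z$. Since $d(\bar z)=\overline{d(z)}$, there we have
\[
J(z)=\psi\bigl(\bar z,\;w-2\re d(z)\bigr),
\]
and so $\log|J|\le C(1+\rho^2)$. Hence $\log|J|\le C(1+4\rho^2)$ on the whole strip, uniformly in $w$.

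Now fix $z$ with $\im z>0$ and put $\eta=-\im d(z)$. Taking $\rho=\im z+p/2$ and translating $w$ by $\re d(z)$ gives
\begin{equation}
\log|\varphi(\bar z-ip,\;w+i\eta)|\le C\bigl[1+(2\im z+p)^2\bigr]\qquad(p\ge0,\ w\in E).
\label{eq:ray}
\end{equation}

\emph{Step 2.} Choose real $\gamma_1,\gamma_2$ with $(\gamma_1-i\gamma_2\sinh\frac12)^2=-i(\bar z-x)$, and set
\[
\zeta(\theta)=\bar z-i\,[\gamma_1+\gamma_2\sin(\theta-i)]^2 .
\]
Then $\zeta(i/2)=x$. Since $\gamma_1^2+\gamma_2^2\sinh^2\frac12=|z-x|$, we have $|\zeta(\theta)-\bar z|\le C_0|z-x|$ on the strip $0\le\im\theta\le1$, with an absolute constant $C_0$.

For $w\in E$, the function $\theta\mapsto\varphi(\zeta(\theta),w+\theta\eta)$ is bounded on this strip. On the lower edge its second argument is real, and tameness applies. On the upper edge $\zeta=\bar z-ip$ with $0\le p\le C_0|z-x|$, and \eqref{eq:ray} applies. Evaluating at $\theta=i/2$, we obtain
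\begin{equation}
\log|\varphi(x,\;w+i\eta/2)|\le C_x(1+|z|^2)\qquad(w\in E),
\label{eq:half}
\end{equation}
where $C_x$ is independent of $z$ and $w$.

\emph{Step 3.} We may assume $\varphi(x,\cdot)\not\equiv0$. Define
\[
\mu(\xi)=\sup_{w\in E}\log|\varphi(x,w+i\xi)|\qquad(\xi\in E).
\]
This function is bounded above on bounded sets by tameness, and it never equals $-\infty$ by continuation. It is even because $\varphi$ is real, and convex by the three-lines theorem. It is therefore continuous and equals the supremum of its continuous affine minorants. By \eqref{eq:half} and evenness,
\[
\mu\bigl(\tfrac12\im d(z)\bigr)\le C_x'(1+|z|^2)\qquad(z\in\C).
\]

Let $\langle\ell,\cdot\rangle+c_0\le\mu$ be an affine minorant. The imaginary part of the entire function $\langle\ell,d(z)\rangle$ is bounded above by $O(1+|z|^2)$, so this function is a polynomial. It is bounded on $\R$, so it is constant. Thus every such $\ell$ is orthogonal to $e=d(z_1)-d(z_2)$, which gives $\mu(\lambda e)=\mu(0)$ for all real $\lambda$. For $w\in E$, the entire function $\lambda\mapsto\varphi(x,w+\lambda e)$ is then bounded, and Liouville's theorem makes it constant. \eop

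\subsection{Conjugate directions}

{\bf Lemma-2.} \emph{Let $\varphi$ be holomorphic on $E_\C$ and bounded on $E$, and let $e\in E_\C$. If $\partial_e\varphi\equiv0$, then $\partial_{\bar e}\varphi\equiv0$.}

\emph{Proof.} For real $w,\lambda_1,\lambda_2$,
\[
\varphi\bigl(w+(\lambda_1+i\lambda_2)\im e\bigr)=\varphi(w+\lambda_1\im e-\lambda_2\re e).
\]
The right-hand side is bounded. Liouville's theorem and continuation give $\partial_{\im e}\varphi\equiv0$, and $\bar e=e-2i\im e$. \eop

\subsection{Delayed changes of variables}

{\bf Lemma-3.} \emph{Let $\Psi={\rm id}+h\in\cD_\tau$. If $f$ and $f\circ\Psi$ are both tame, then $h(v)\in\cN(f)$ for every $v\in H$. In particular, $f\circ\Psi=f$.}

\emph{Proof.} Write $\cN=\cN(f)$. We prove by downward induction on $k$ that
\begin{equation}
h(v)-h(\Pi_{k\tau}v)\in\cN+i\cN\qquad(v\in H_\C).
\label{eq:induction}
\end{equation}
This is trivial for $k\tau\ge T$, and the case $k=0$ is the assertion.

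Assume \eqref{eq:induction} for some $k\ge1$. Split $H=H_-\oplus H_0\oplus H_+$ at the times $(k-1)\tau$ and $k\tau$, and write $v=p+q+w$ accordingly. By the delay,
\[
d(p,q)=h(p+q)-h(p)
\]
lies in $(H_+)_\C$. The induction hypothesis gives
\begin{equation}
(f\circ\Psi)(p+q+w)=f\bigl(\Psi(p)+q+w+d(p,q)\bigr).
\label{eq:blocks}
\end{equation}

Take real $p\in H_-$ and $q,q'\in H_0$, and put $q(z)=q'+z(q-q')$. By \eqref{eq:blocks}, {\bf Lemma-1} applies with $E=H_+$, $\varphi(z,w)=f(\Psi(p)+q(z)+w)$, and $d(z)=d(p,q(z))$. With $x=z_2=0$ and $z_1=1$, it shows that the derivative of $f$ at $\Psi(p)+q'+w$ vanishes in the direction $d(p,q)-d(p,q')$. We subtract the same statement for $q=0$ and use $d(p,0)=0$. The derivative therefore vanishes in the direction $d(p,q)$, for all real $q'$ and $w$.

It remains to let the base point vary independently of $p$. Fix a real $q$, put $E'=H_0\oplus H_+$, and define the holomorphic function
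\[
\Phi(p,p',\xi)=\bigl(\partial_{d(p',q)}f\bigr)\bigl(\Psi(p)+\xi\bigr),\qquad p,p'\in(H_-)_\C,\quad \xi\in E'_\C .
\]
We have shown $\Phi(p,p,\xi)=0$ for real arguments, and hence for complex ones by continuation. For each complex $p$, the function $\xi\mapsto f(\Psi(p)+\xi)$ is bounded on $E'$. Since $\overline{d(p,q)}=d(\bar p,q)$, {\bf Lemma-2} gives $\Phi(p,\bar p,\xi)=0$. The holomorphic function $(p_1,p_2)\mapsto\Phi(p_1+ip_2,p_1-ip_2,\xi)$ thus vanishes for real $p_1,p_2$. By continuation, $\Phi\equiv0$.

Every $v\in H_\C$ has the form $\Psi(p)+\xi$: take $p=\Pi_{(k-1)\tau}\Psi^{-1}(v)$ and use causality. Hence $d(p',q)\in\cN$ for real $p',q$, and $d(p',q)\in\cN+i\cN$ for complex ones by continuation. Since $h(\Pi_{k\tau}v)-h(\Pi_{(k-1)\tau}v)=d(p,q)$, we obtain \eqref{eq:induction} for $k-1$. \eop

\section{Inference of $F$ and $G$}

\subsection{General states: Theorem-1}

Let $\tau$ be the smaller of the two delays. The functions $Y_t$ and $\wt Y_t$ are holomorphic. For smooth real $u$ they agree at $\lambda u$ for small real $\lambda$, and hence for all $\lambda$. By density and continuation, $Y=\wt Y$ on $H_\C$. Put $\Psi=\wt S\circ S^{-1}={\rm id}+h\in\cD_\tau$. Equation \eqref{eq:loop} gives
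\begin{equation}
F_t=\wt F_t\circ\Psi,\qquad h=\wt G\circ\Psi-G.
\label{eq:conj}
\end{equation}
{\bf Lemma-3} yields $F_t=\wt F_t$ and $h(v)\in\cN(F_t)$ at each recording time. Since $h(S(u))=\wt S(u)-S(u)$, part (a) follows.

For (b), let $M$ be the closed span of $h(H)$, and let $\pi$ be the orthogonal projection onto $M^\perp$. By (a), $F=F\circ\pi$. For $\ell\in M^\perp$, \eqref{eq:conj} gives $\langle\ell,\wt G\rangle\circ\Psi=\langle\ell,G\rangle$, so {\bf Lemma-3} applies to $\langle\ell,\wt G\rangle$. Therefore
\[
\pi G=\pi\wt G=\pi G\circ\pi .
\]
In particular $G(v)-\wt G(v)\in M$ for $v\in H$. Projecting \eqref{eq:picard} gives $\pi v^{k+1}=\pi u+\pi G(\pi v^k)$, so $Y(u)$ depends only on $\pi u$. Thus $M\subset\cN(Y)$, and \eqref{eq:equiv} follows.

Conversely, assume \eqref{eq:equiv}, and let $v=\wt S(u)$ with $u\in H$. Then $v=u+e+G(v)$, where $e=\wt G(v)-G(v)\in\cN(Y)$. Hence $v=S(u+e)$, and $\wt Y(u)=F(v)=Y(u+e)=Y(u)$. \eop

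\subsection{Stationary states: Corollary-1}

Titchmarsh's convolution theorem \cite{titchmarsh} states the following. If $k,e\in L^1(0,t)$ and $k*e=0$ on $(0,t)$, then $k=0$ on $(0,t_1)$ and $e=0$ on $(0,t_2)$ almost everywhere, for some $t_1,t_2\ge0$ with $t_1+t_2\ge t$.

Let $U_r$ delay a signal by $r\ge0$, filling the gap with zero. By causality, the maps $h$ for different $T$ define one map on $[0,\infty)$. It commutes with $U_r$, because $S$ and $\wt S$ do.

\emph{Claim.} Let $\Lambda(v)=\sum_j\Lambda^j(v_j)$ be causal and commute with shifts, with each $\Lambda^j_t$ tame and $\Lambda^j(0)=0$. If $h(v)\in\cN(\Lambda)$ for all real $v$, then $h_j\equiv0$ whenever $\Lambda^j\not\equiv0$.

To prove the claim, note that $\sum_j\partial_{h_j(v)}\Lambda^j_t(w_j)=0$ for all $w$. The terms depend on separate variables, so each is constant in $w$. Each constant is zero, since $\Lambda^j_t$ is bounded on real inputs.

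Suppose that $e=h_j(v)\ne0$, and let $t_0$ be the infimum of its essential support. Fix $t>t_0$ and a real $w$. By causality, the derivative of $\Lambda^j_t$ at $w$ has the form $e'\mapsto\int_0^tk(t-s)e'(s)\,ds$ with $k\in L^2(0,t)$. It annihilates every $U_re=h_j(U_rv)$, which means that $k*e=0$ on $(0,t)$. Titchmarsh's theorem gives $k=0$ on $(0,t-t_0)$. As $w$ is arbitrary, $\Lambda_t^j$ does not depend on its input after time $t_0$. Consequently
\[
\Lambda^j_t(w)=\Lambda^j_{t+t_0}(U_{t_0}w)=\Lambda^j_{t+t_0}(0)=0
\]
for all $t$ and $w$. This proves the claim.

For (a), {\bf Theorem-1} and the claim with $\Lambda=F$ give $h=0$, and hence $G=\wt G$. If $G=K*F$ and $\wt G=\wt K*F$, then $(K-\wt K)*F(v)=0$ on $[0,\infty)$. We apply Titchmarsh's theorem to a nonzero $F(v)$ and the primitive of $K-\wt K$, and let $t\to\infty$. This gives $K=\wt K$.

For (b), the claim with $\Lambda=F$ gives $h_j=0$ whenever $F^j\not\equiv0$. Suppose that $h_i=0$. Then \eqref{eq:conj} reads $G_i=\wt G_i\circ\Psi$, and {\bf Lemma-3} applies to $\Lambda_t(v)=\int_0^t\wt G_i(v)(s)\,ds$. It gives $G_i=\wt G_i$, so $G_{ij}=\wt G_{ij}$ for all $j$. It also gives the hypothesis of the claim, so $h_j=0$ for every link $j\to i$. Induction along chains of links completes the proof. \eop

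\subsection{Finite data: Corollary-2}

Let $u_1,u_2,\dots$ be weak stimuli that are $L^2$-dense in the set of weak stimuli. If the assertion fails, then for each $j$ there are two systems in the class whose responses to $u_1,\dots,u_j$ differ by at most $1/j$, while their values of $F_T(v_*)$ differ by at least $\delta$.

By Cauchy's estimates, all these maps are uniformly Lipschitz on each tube. Since $H_\C$ is separable, we may pass to a subsequence along which, for both systems and every $v$, the numbers $F_T(v)$ converge and the vectors $G(v)$ converge weakly. The limits are holomorphic by Vitali's theorem on lines. They inherit the growth bounds, reality, the delay, and $G(0)=0$.

For real $v$, the convergence of $G(v)$ is strong by the Arzel\`a--Ascoli theorem. The finitely many iterates in \eqref{eq:picard} therefore converge for real $u$, and so do the responses. The two limit systems agree at time $T$ for every $u_j$, and hence for every weak stimulus. {\bf Theorem-1} makes their values of $F_T(v_*)$ equal, which is a contradiction. \eop

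\section{Responses of finite order}

\subsection{General units: Theorem-2}

For $e$ in the Hilbert tensor power $H^{\otimes k}$, let $I_k(e)$ be its iterated It\^o integral against $c^{\mathsf T}dW$ over $t_1<\dots<t_k$. The It\^o isometry gives $\norm{I_k(e)}_2\le\sigma^{-k}\norm e$, and the term of order $k$ in $\cE(v)$ is $I_k(v^{\otimes k})$. The Taylor coefficients of $A_t$ and $G$ at zero thus extend to bounded linear maps on $H^{\otimes k}$, uniformly in $t$.

Tensor products and compositions of bounded maps are bounded. By \eqref{eq:picard} and causality, the term of order $k$ in $Y_t$ is therefore
\[
\int_{0<t_1<\dots<t_k<t}\kappa_{t,k}\cdot u(t_1)\otimes\dots\otimes u(t_k)\,dt_1\cdots dt_k,\qquad\sup_{t\le T}\norm{\kappa_{t,k}}_{L^2}<\infty .
\]

Now take uncoupled units $dX=u\,dt+dW$ in $\R^m$ with $X_0=0$, so that $c$ is the identity. Let $\mathcal P$ be the orthogonal projection onto the Wiener chaoses of order at most $n$, and put $\xi_t=\sum_{k=1}^nI_k(\kappa_{t,k})$. By the It\^o isometry, any output with $\mathcal Pa_t=\xi_t$ has the required response through order $n$. We must find a bounded one.

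For $\xi$ in the range of $\mathcal P$, hypercontractivity gives $\norm\xi_4\le3^{n/2}\norm\xi_2$ \cite{janson}. Let $[\xi]$ be $\xi$ clipped to the interval $[-\varrho,\varrho]$, where $\varrho=2\cdot3^n\norm\xi_2$. For $\xi\neq0$,
\[
\norm{\xi-[\xi]}_2^2\le\norm\xi_4^4/\varrho^2\le\norm\xi_2^2/4 .
\]
Define $\xi^{(0)}=\xi_t$, $\xi^{(j+1)}=\xi^{(j)}-\mathcal P[\xi^{(j)}]$, and $a_t=\sum_{j\ge0}[\xi^{(j)}]$. Then $\norm{\xi^{(j)}}_2\le2^{-j}\norm{\xi_t}_2$, so
\[
\mathcal Pa_t=\xi_t,\qquad |a_t|\le4\cdot3^n\sup_{s\le T}\norm{\xi_s}_2 .
\]
Each step is measurable in $t$ and preserves measurability with respect to $X$ on $[0,t]$. Thus $a_t$ is an admissible output. \eop

\subsection{Finite-state units: Theorem-3}

In this proof $\Delta$, $\nu$, and $P$ denote the following polynomials, and we show that the {\bf Procedure} finds them:
\[
\Delta(s)=\det(s-L),\qquad \ell(s)=\alpha\operatorname{adj}(s-L),\qquad r(s)=\operatorname{adj}(s-L)\beta,\qquad \nu(s)=\alpha r(s),
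\]
\begin{equation}
P(s,s')=\ell(s+s')\,Q\,\bigl[r(s)\Delta(s')+r(s')\Delta(s)\bigr].
\label{eq:P}
\end{equation}

Substituting exponentials into \eqref{eq:markov} gives the susceptibilities of the uncoupled units,
\[
\chi^0_1(s)=\frac{\nu(s)}{\Delta(s)},\qquad \chi^0_2(s_1,s_2)=\frac{P(s_1,s_2)}{\Delta(s_1)\Delta(s_2)\Delta(s_1+s_2)} .
\]
With coupling, $1/\chi_1=1/\chi_1^0-\wh K$, and the first-order field is $\chi_1/\chi_1^0$ times the stimulus. At second order,
\[
\chi_2=\chi_1^0(s_1+s_2)\wh K(s_1+s_2)\,\chi_2+\chi_2^0\,\frac{\chi_1(s_1)\chi_1(s_2)}{\chi_1^0(s_1)\chi_1^0(s_2)} .
\]
The kernel therefore cancels from \eqref{eq:miller}:
\begin{equation}
R(s_1,s_2)=\frac{P(s_1,s_2)}{\nu(s_1)\nu(s_2)\nu(s_1+s_2)}.
\label{eq:R}
\end{equation}
Since $\wh K$ is bounded for $\re s\ge0$, we have $s\chi_1(s)\to\alpha\beta$ as $s\to+\infty$. This is the leading coefficient of $\nu$. Equation \eqref{eq:K} is the relation between $\chi_1$ and $\chi_1^0$. It remains to show, for generic $Q$, that \eqref{eq:triple} selects exactly the eigenvalues and that \eqref{eq:R} is in lowest terms.

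Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues. In an eigenbasis, the components of $r(s)$ are $\beta_j\prod_{k\ne j}(s-\lambda_k)$, and $\beta_j\ne0$ because $\lambda_j$ is a pole. They form a basis of the polynomials of degree less than $n$. As $n\ge2$, the vectors $r(s)$ and $r(s')$ are linearly independent whenever $s\ne s'$. The same holds for $\ell$.

By \eqref{eq:P}, any two distinct eigenvalues solve \eqref{eq:triple}. For other pairs $s\ne s'$, regard $P(s,s)$, $P(s,s')$, and $P(s',s')$ as linear forms in $Q\in\C^{n\times n}$. Suppose that a combination of them with coefficients $c_1,c_2,c_3$ vanishes. Independence of $r(s)$ and $r(s')$ gives
\[
2c_1\Delta(s)\ell(2s)+c_2\Delta(s')\ell(s+s')=0,\qquad
2c_3\Delta(s')\ell(2s')+c_2\Delta(s)\ell(s+s')=0 .
\]
Independence of the values of $\ell$ then gives
\[
c_1\Delta(s)=c_2\Delta(s')=c_2\Delta(s)=c_3\Delta(s')=0 .
\]
If neither point is an eigenvalue, \eqref{eq:triple} imposes three independent conditions on $Q$, and the pairs form a set of dimension two. If exactly one is an eigenvalue, it imposes two independent conditions, and the pairs form a set of dimension one. In both cases the solutions $(s,s',Q)$ form a constructible set of dimension at most $n^2-1$. Its projection to $Q$ lies in a proper algebraic subset of $\C^{n\times n}$.

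The fraction \eqref{eq:R} fails to be in lowest terms only if $P$ vanishes on one of the finitely many lines $s_1=z$, $s_2=z$, or $s_1+s_2=z$ with $\nu(z)=0$. Each line contains a pair of distinct points that are not eigenvalues, and there $P$ is a nonzero linear form in $Q$. We thus exclude finitely many further hyperplanes. The real points of the whole excluded set form a proper algebraic subset of $\R^{n\times n}$, which does not depend on $K$. \eop

\end{widetext}

\begin{thebibliography}{99}

\bibitem{winfree}
A. T. Winfree, {\it The Geometry of Biological Time} (Springer, New York, 2001).

\bibitem{kuramoto}
Y. Kuramoto, {\it Chemical Oscillations, Waves, and Turbulence} (Dover, New York, 2003).

\bibitem{kralemann}
B. Kralemann, L. Cimponeriu, M. Rosenblum, A. Pikovsky, and R. Mrowka, Phase dynamics of coupled oscillators reconstructed from data, Phys. Rev. E {\bf 77}, 066205 (2008).

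\bibitem{stankovski}
T. Stankovski, A. Duggento, P. V. E. McClintock, and A. Stefanovska, Inference of time-evolving coupled dynamical systems in the presence of noise, Phys. Rev. Lett. {\bf 109}, 024101 (2012).

\bibitem{timme}
M. Timme, Revealing network connectivity from response dynamics, Phys. Rev. Lett. {\bf 98}, 224101 (2007).

\bibitem{yt}
Y. Y. Yamaguchi and Y. Terada, Reconstruction of phase dynamics from macroscopic observations based on linear and nonlinear response theories, arXiv:2301.02173 (2023).

\bibitem{sarkar}
M. Sarkar and Y. Y. Yamaguchi, Fluctuation--response relation in finite-size noisy coupled phase oscillators, arXiv:2609.28834 (2026).

\bibitem{choi}
M. Choi and Y. Y. Yamaguchi, Inferring coupling strength and natural frequency distribution in coupled Stuart--Landau oscillators using linear response, arXiv:2604.12444 (2026).

\bibitem{boyd}
S. Boyd and L. O. Chua, Uniqueness of circuits and systems containing one nonlinearity, IEEE Trans. Automat. Control {\bf 30}, 674 (1985).

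\bibitem{albertini}
F. Albertini and E. D. Sontag, For neural networks, function determines form, Neural Networks {\bf 6}, 975 (1993).

\bibitem{fefferman}
C. Fefferman, Reconstructing a neural net from its output, Rev. Mat. Iberoam. {\bf 10}, 507 (1994).

\bibitem{hgb}
J. M. Hendrickx, M. Gevers, and A. S. Bazanella, Identifiability of dynamical networks with partial node measurements, arXiv:1803.05885 (2018).

\bibitem{vizuete}
R. Vizuete and J. M. Hendrickx, Nonlinear network identifiability with full excitations, arXiv:2405.07636 (2024).

\bibitem{polya}
G. P\'olya, On an integral function of an integral function, J. London Math. Soc. {\bf 1}, 12 (1926).

\bibitem{miller}
R. C. Miller, Optical second harmonic generation in piezoelectric crystals, Appl. Phys. Lett. {\bf 5}, 17 (1964).

\bibitem{mujica}
J. Mujica, {\it Complex Analysis in Banach Spaces} (North-Holland, Amsterdam, 1986).

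\bibitem{karatzas}
I. Karatzas and S. E. Shreve, {\it Brownian Motion and Stochastic Calculus}, 2nd ed. (Springer, New York, 1991).

\bibitem{titchmarsh-book}
E. C. Titchmarsh, {\it The Theory of Functions}, 2nd ed. (Oxford University Press, Oxford, 1939).

\bibitem{titchmarsh}
E. C. Titchmarsh, The zeros of certain integral functions, Proc. London Math. Soc. (2) {\bf 25}, 283 (1926).

\bibitem{janson}
S. Janson, {\it Gaussian Hilbert Spaces} (Cambridge University Press, Cambridge, 1997), Chap. 5.

\end{thebibliography}
\end{document}
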